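\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\sign}{sign}
\newcommand{\Reg}{\mathsf{Reg}}
\newcommand{\UB}{\mathsf{UB}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{A Greedy Proof of Optimal Regret for\\ Transitive Temporal Feedback Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gatmiry and Schneider proved that, on transitive temporal feedback graphs,
their algorithm for prediction with expert advice can be constructed in
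polynomial time and has optimal dependence on the graph. We give a short,
elementary proof. One greedy procedure, which repeatedly adds a heaviest chain
to a list, supplies the parameters of both the learner and the adversary. Its
analysis is a single telescoping inequality, which replaces strong duality,
complementary slackness, the ellipsoid method and flow decomposition. An
appendix determines the minimax regret, up to a universal constant, for every
number of actions.
\end{abstract}

\section{Introduction}

In prediction with expert advice, a learner plays a mixture of $K$ actions in
each of $T$ rounds and competes with the best single action. The model of
\citet{gs} limits what the learner may look at: the play in round $t$ can use
only the losses from a prescribed set $S_t$ of rounds. These sets form a
\emph{temporal feedback graph} $\cS$. Batched feedback and delayed feedback both
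give \emph{transitive} graphs, in which visibility is a partial order.

Gatmiry and Schneider divide each loss among the \emph{orders} of $\cS$ (the
chains, in the transitive case) and run Hedge along each order. The best
division solves an exponentially large convex program, whose value is called
$\UB(\cS)$. Their main result consists of three statements, which are
Theorems~1, 6 and~7 in the arXiv version of their paper.
\begin{itemize}
\item \textbf{Upper bound}: An optimal solution of the program yields regret
$O(\UB(\cS)\sqrt{\log K})$.
\item \textbf{Efficiency}: For transitive $\cS$, a solution that uses at most
$T$ orders and is optimal up to additive error $\eps$ can be found in time
$\poly(T,1/\eps)$.
\item \textbf{Optimality}: For transitive $\cS$, no algorithm has worst-case
regret below $\UB(\cS)/50$, even with two actions.
\end{itemize}

\subsection{Our results}

We prove all three statements from first principles
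(Theorems~\ref{thm:upper}, \ref{thm:efficient} and~\ref{thm:lower}), the last
with $\pi$ in place of $50$.

The original route to the last two statements begins with Lagrangian strong
duality. For efficiency it then derives complementary slackness, solves the dual
by the ellipsoid method, describes the tight orders as the paths of a subgraph,
solves a flow linear program on that subgraph, decomposes the flow into paths,
and sparsifies with another linear program. For optimality it analyzes a
Brownian motion with hidden drift, using Girsanov's theorem and Pinsker's
inequality. That analysis can now be replaced by an inequality of \citet{lili}.
The simplest earlier proof we know is the original with this replacement, and it
still needs all the optimization steps. Our contribution is to remove them,
except for a sparsification by linear dependence.

\paragraph{Algorithms (Section~\ref{sec:algs}).}
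Keep a list of orders, and let $n_t$ count those that contain round $t$.
Repeatedly append an order $C$ maximizing $\sum_{t\in C}1/n_t^2$. At the end,
share each loss equally among the listed orders that contain its round. By
tracking $\sum_t 1/n_t$, we show that this division is nearly optimal, and that
one of the vectors $(1/n_t)_t$ met along the way certifies this after rescaling
(Lemma~\ref{lem:greedy}).

\paragraph{Transitive feedback graphs (Section~\ref{sec:transitive}).}
Transitivity enters only through the recurrence for longest paths. The
recurrence implements the greedy step, which gives efficiency. It also turns the
certificate into orthogonal vectors, from which a random hyperplane produces
hard losses.

\paragraph{Many actions (Appendix~\ref{sec:many}).}
Gatmiry and Schneider ask whether the factor $\sqrt{\log K}$ is also necessary.
For transitive graphs we show that it is, once the learner may skip rounds at
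unit cost. The main proof does not use this supplement.

\subsection{Related work}

From \citet{gs} we keep the learning algorithm and its analysis
(Theorem~\ref{thm:upper}), the two programs, the longest-path recurrence and the
assignment of intervals to rounds. The sparsification in
Lemma~\ref{lem:primal} is Carath\'eodory's argument, and corresponds to their
choice of an extreme point.

\citet[Lemma~10, as applied in Proposition~5]{lili} bound the regret from below,
with constant $1/\pi$, in terms of unit vectors that are orthogonal along edges.
Lemma~\ref{lem:signs} amounts to their inequality for the intervals of Gatmiry
and Schneider, and we claim no novelty for it or for the constant. We prove it
by the hyperplane rounding of \citet{gw}. Such vector representations of graphs
go back to \citet{lovasz}. Li and Li also show that $\UB(\cS)$ can be far from
the minimax regret without transitivity.

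The greedy procedure adapts the sequential design method of \citet{wynn} and
\citet{fedorov}, a relative of the algorithm of \citet{fw}. In that language,
$\sum_t1/n_t$ is the $A$-optimality criterion of a diagonal information matrix.
Comparing with the best dual solution seen during a run is familiar from
fractional packing \citep{gk}, and a similar Cauchy--Schwarz bound for
fractional covers appears in \citet{janson}.

Skipping rounds is an idea from delayed bandits \citep{thune,zs}, where
\citet{mzs} give a matching lower bound for monotone delays. Our use of
$\log_2K$ independent blocks in the appendix is standard; see \citet{bps}.

\section{Model and Preliminaries}

\subsection{Online learning preliminaries}

Fix $K\ge2$. An adversary chooses losses $\ell_1,\dots,\ell_T\in[0,1]^K$, and an
algorithm $\cA$ plays probability vectors $x_1,\dots,x_T$ on $[K]$. Its regret is
\[
\sum_{t=1}^T\langle x_t,\ell_t\rangle-\min_{i\in[K]}\sum_{t=1}^T\ell_{t,i},
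\]
and $\Reg(\cA)$ is the supremum of this quantity over all losses. Hedge
\citep{fs} with rate $\eta$ plays
$x_{t,i}\propto\exp(-\eta\sum_{s<t}\ell_{s,i})$. We recall its standard
guarantee. All norms are Euclidean.

\begin{lemma}\label{lem:hedge}
Suppose $\ell_t\in[0,a_t]^K$ for all $t$, where $a\ne0$. Hedge with
$\eta=\sqrt{2\ln K}/\|a\|$ has regret at most $\|a\|\sqrt{2\ln K}$.
\end{lemma}
\begin{proof}
Let $Z_t=\sum_i\exp(-\eta\sum_{s\le t}\ell_{s,i})$. Since
$e^{-y}\le1-y+y^2/2$ for $y\ge0$, we have
$\ln(Z_t/Z_{t-1})\le-\eta\langle x_t,\ell_t\rangle+\eta^2a_t^2/2$. Sum over $t$,
and use $Z_0=K$ and $\ln Z_T\ge-\eta\min_i\sum_t\ell_{t,i}$. This bounds the
regret by $(\ln K)/\eta+\eta\|a\|^2/2$.
\end{proof}

\subsection{Temporal feedback graphs}

A temporal feedback graph $\cS$ specifies a set
$S_t\subseteq[T]\setminus\{t\}$ for each round $t$. We say that $t$ \emph{sees}
the rounds in $S_t$. In an \emph{$\cS$-learning algorithm}, $x_t$ is a function
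of $(\ell_s)_{s\in S_t}$. The graph is \emph{transitive} if the relation
$s\in S_t$ is a strict partial order.

An \emph{order} is a sequence of rounds, each of which sees all those before it.
Let $\cC$ be the set of maximal orders, those into which no further round can be
inserted. Every order extends to a maximal one. In particular, every round lies
in some member of $\cC$.

\section{Algorithms}\label{sec:algs}

In this section $\cS$ need not be transitive.

\subsection{Hedge along orders}

A \emph{primal solution} is a family $\lambda=(\lambda_C)_{C\in\cC}$ of
nonnegative vectors in $\mathbb R^T$ such that $\lambda_C$ vanishes outside $C$
and $\sum_C\lambda_{C,t}=1$ for every $t$. The program of \citet{gs} is
\[
\UB(\cS)=\min_\lambda\cost(\lambda),
\qquad\text{where }\cost(\lambda)=\sum_{C\in\cC}\|\lambda_C\|.
\]
Their algorithm $\cA_\lambda$ runs a copy of Hedge along each order $C$ with
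$\lambda_C\ne0$. This copy receives the losses $\lambda_{C,t}\ell_t$ for
$t\in C$, and is tuned as in Lemma~\ref{lem:hedge} with $a=\lambda_C$. Writing
$x_t^C$ for its proposal, $\cA_\lambda$ plays $x_t=\sum_C\lambda_{C,t}x_t^C$.
This is an $\cS$-learning algorithm, because $t$ sees everything that precedes
it in an order.

\begin{theorem}\label{thm:upper}
Every primal solution satisfies
$\Reg(\cA_\lambda)\le\cost(\lambda)\sqrt{2\ln K}$. An optimal one therefore
gives regret at most $\UB(\cS)\sqrt{2\ln K}$.
\end{theorem}
\begin{proof}
For each action $i$, Lemma~\ref{lem:hedge} gives
\[
\sum_t\langle x_t-e_i,\ell_t\rangle
=\sum_{C:\,\lambda_C\ne0}\ \sum_{t\in C}
\langle x_t^C-e_i,\lambda_{C,t}\ell_t\rangle
\le\sum_C\|\lambda_C\|\sqrt{2\ln K}.\qedhere
\]
\end{proof}

\subsection{A greedy construction of primal and dual solutions}

A \emph{dual solution} is a vector $\mu\ge0$ with $\sum_{t\in C}\mu_t^2\le1$ for
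every order $C$. Its value is $\val(\mu)=\sum_t\mu_t$. We need only the easy
direction of duality: for any primal and dual solutions, Cauchy--Schwarz gives
\begin{equation}\label{eq:weak}
\val(\mu)=\sum_C\sum_{t\in C}\lambda_{C,t}\mu_t\le\sum_C\|\lambda_C\|
=\cost(\lambda).
\end{equation}

Consider a list of $M$ maximal orders, with repetitions allowed, that covers
every round. Let $n_t\ge1$ be the number of its entries containing $t$, and
define the potential
\[
\Phi=\sum_{t=1}^T\frac1{n_t}.
\]
A short list with small potential gives a good primal solution.

\begin{lemma}\label{lem:primal}
From such a list one can compute, in time $\poly(T,M)$, a primal solution
$\lambda$ supported on at most $T$ orders with $\cost(\lambda)\le\sqrt{M\Phi}$.
\end{lemma}
\begin{proof}
Let $\rho_C$ be the multiplicity of $C$ in the list. Then
\begin{equation}\label{eq:rho}
\rho\ge0,\qquad\sum_C\rho_C\le M,\qquad
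\sum_{C\ni t}\rho_C=n_t\quad\text{for all }t.
\end{equation}
Any real vector $\rho$ satisfying \eqref{eq:rho} defines a primal solution by
$\lambda_{C,t}=\rho_C/n_t$ for $t\in C$. By Cauchy--Schwarz,
\[
\cost(\lambda)^2
=\Bigl(\sum_C\rho_C\sqrt{\textstyle\sum_{t\in C}n_t^{-2}}\Bigr)^2
\le M\sum_C\rho_C\sum_{t\in C}n_t^{-2}=M\Phi.
\]

It remains to shrink the support of $\rho$. If it contains $T+1$ orders, their
indicator vectors satisfy a nontrivial relation $\sum_Cz_C\one_C=0$. Choose its
sign so that $\sum_Cz_C\ge0$; then some $z_C$ is positive. Replace $\rho$ by
$\rho-\tau z$, where $\tau=\min\{\rho_C/z_C:z_C>0\}$. This preserves
\eqref{eq:rho} and removes an order from the support, so at most $M$ such steps
are needed. By Cramer's rule we may take $z$ integral with $|z_C|\le T!$. Each
step then multiplies the common denominator of $\rho$ by at most $T!$, so all
numbers have polynomially many bits.
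\end{proof}

Appending an order $C$ to the list lowers $\Phi$ by about
$\sum_{t\in C}n_t^{-2}$. Algorithm~\ref{alg:greedy} makes this sum as large as
possible.

\begin{algorithm}[ht]
\caption{Greedy list of orders}\label{alg:greedy}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a graph $\cS$ and an integer $k\ge1$.
\STATE For each round $t$, list $k$ copies of some maximal order containing $t$.
\FOR{$k^2T$ iterations}
\STATE Append an order $C\in\cC$ maximizing $\sum_{t\in C}n_t^{-2}$, and update
the counts $n_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The next lemma is the heart of the proof. If an iteration makes little progress,
then every order is light, so a large multiple of $(1/n_t)_t$ is a dual
solution.

\begin{lemma}\label{lem:greedy}
The final list has length $M=k(k+1)T$ and satisfies
$\sqrt{M\Phi}\le(1+1/k)\val(\mu)$ for some dual solution $\mu$.
\end{lemma}
\begin{proof}
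Consider an iteration that starts with counts $n_t$, appends $C$, and lowers the
potential from $\Phi$ to $\Phi'$. Put $W=\sum_{t\in C}n_t^{-2}$. By the choice
of $C$, the vector $\mu_t=1/(n_t\sqrt W)$ is a dual solution, of value
$\Phi/\sqrt W$. Let $V$ be the largest of these values over all iterations.
Since $n_t\ge k$, every iteration satisfies
\[
\frac1{\Phi'}-\frac1\Phi
\ \ge\ \frac{\Phi-\Phi'}{\Phi^2}
\ =\ \frac1{\Phi^2}\sum_{t\in C}\frac1{n_t(n_t+1)}
\ \ge\ \frac k{k+1}\cdot\frac W{\Phi^2}
\ \ge\ \frac k{(k+1)V^2}.
\]
Summing over the $k^2T$ iterations shows that the final potential is at most
$(k+1)V^2/(k^3T)$. Multiplying by $M=kT+k^2T$ gives $(1+1/k)^2V^2$.
\end{proof}

By \eqref{eq:weak} and the two lemmas, each $k$ yields solutions $\lambda$ and
$\mu$ with
\begin{equation}\label{eq:sandwich}
\val(\mu)\ \le\ \UB(\cS)\ \le\ \cost(\lambda)\ \le\ (1+1/k)\val(\mu).
\end{equation}
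Letting $k\to\infty$, we see that $\UB(\cS)$ is the supremum of the values of
dual solutions.

\section{Transitive feedback graphs}\label{sec:transitive}

Now let $\cS$ be transitive. Given weights $w_t\ge0$, define the \emph{height}
$h_t$ to be the largest total weight of an order ending at $t$. By transitivity,
$t$ can be appended to an order exactly when it sees the last round of that
order. Hence
\begin{equation}\label{eq:height}
h_t=w_t+\max_{s\in S_t}h_s,
\end{equation}
where an empty maximum is $0$.

\subsection{Efficient construction of the learner}

\begin{theorem}\label{thm:efficient}
Given a transitive graph $\cS$ and $\eps>0$, one can compute in time
$\poly(T,1/\eps)$ a primal solution $\lambda$ supported on at most $T$ orders
with $\cost(\lambda)\le\UB(\cS)+\eps$. The algorithm $\cA_\lambda$ then takes
$O(KT)$ operations per round.
\end{theorem}
\begin{proof}
Run Algorithm~\ref{alg:greedy} with $k=\lceil T/\eps\rceil$ and apply
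Lemma~\ref{lem:primal}. Every dual solution has $\mu_t\le1$, so
\eqref{eq:sandwich} gives $\cost(\lambda)\le\UB(\cS)+T/k\le\UB(\cS)+\eps$.

Evaluating \eqref{eq:height} in topological order and backtracking finds a
heaviest order in $O(T^2)$ arithmetic operations. With positive weights, a
heaviest order is maximal. This implements the greedy step. It also finds the
initial order through $t$, if we give weight $T$ to $t$ and weight $1$ to the
other rounds. The greedy steps use only sums of at most $T$ fractions $1/n_t^2$
with $n_t\le M$, so exact arithmetic takes polynomial time. Finally,
$\cA_\lambda$ maintains at most $T$ copies of Hedge, each costing $O(K)$ per
round.
\end{proof}

If a constant factor suffices, one can take $k=1$ and omit the sparsification.
Then $2T$ longest-path computations give a solution of cost at most $2\UB(\cS)$.

\subsection{A matching lower bound}

We turn a dual solution into signs that the learner cannot predict, but which
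all correlate with one hidden sign.

\begin{lemma}\label{lem:signs}
For every dual solution $\mu$ of a transitive graph, there are random signs
$\sigma,\sigma_1,\dots,\sigma_T\in\{-1,1\}$ such that, for every $t$:
\begin{enumerate}
\item[(i)] $\sigma_t$ is uniform and independent of $(\sigma_s)_{s\in S_t}$;
\item[(ii)] $\Pr[\sigma_t\ne\sigma]\le1/2-\mu_t/\pi$.
\end{enumerate}
\end{lemma}
\begin{proof}
Rounds with $\mu_t=0$ can be set aside and given independent fair signs, so
assume $\mu>0$. Take the heights for $w_t=\mu_t^2$, which are at most $1$
because $\mu$ is a dual solution. In $L^2[0,1]$, let $u$ be the constant
function $1$ and let $v_t$ be the indicator of $(h_t-\mu_t^2,h_t]$. If
$s\in S_t$, then $h_s\le h_t-\mu_t^2$ by \eqref{eq:height}, so $v_s\perp v_t$.
Also $\|v_t\|=\mu_t$ and $\langle u,v_t\rangle=\mu_t^2$, so the angle between
$u$ and $v_t$ is $\theta_t=\arccos\mu_t\le\pi/2-\mu_t$.

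Choose a uniformly random unit vector $g$ in the span of $u,v_1,\dots,v_T$, and
set
\[
\sigma=\sign\langle g,u\rangle,\qquad\sigma_t=\sign\langle g,v_t\rangle.
\]
The inner products are almost surely nonzero. Reflection in $v_t^\perp$
preserves the law of $g$, flips $\sigma_t$, and fixes $\sigma_s$ for every
$s\in S_t$. This proves (i).

If $\theta_t=0$, then $\sigma_t=\sigma$. Otherwise the projection of $g$ onto
the plane of $u$ and $v_t$ has a uniform direction, and the two signs differ on
two arcs of angle $\theta_t$ each. In both cases
$\Pr[\sigma_t\ne\sigma]=\theta_t/\pi$, which proves (ii).
\end{proof}

\begin{theorem}\label{thm:lower}
If $\cS$ is transitive and $K\ge2$, then $\Reg(\cA)\ge\UB(\cS)/\pi$ for all
$\cS$-learning algorithms $\cA$.
\end{theorem}
\begin{proof}
Fix a dual solution $\mu$ and draw the signs of Lemma~\ref{lem:signs}. Label
each action by a sign, using both labels. In round $t$, an action has loss $0$
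if its label is $\sigma_t$, and loss $1$ otherwise.

By (i), $x_t$ is independent of $\ell_t$, and each coordinate of $\ell_t$ has
mean $1/2$. So the learner's expected total loss is $T/2$. By (ii), an action
labelled $\sigma$ has expected total loss at most $T/2-\val(\mu)/\pi$, and the
best action in hindsight does at least as well. Hence
$\Reg(\cA)\ge\val(\mu)/\pi$. Take the supremum over $\mu$ and use
\eqref{eq:sandwich}.
\end{proof}

This completes the proof of the main result.

\appendix

\section{The dependence on the number of actions}\label{sec:many}

Regret never exceeds $T$, so $\UB(\cS)\sqrt{\log K}$ cannot be the right rate
for all $K$. The correction is to skip some rounds. For $J\subseteq[T]$, let
$\cS-J$ be the graph induced on the rounds outside $J$, with $\UB(\cS-J)=0$ if
none remain. Induced subgraphs of transitive graphs are transitive.

\begin{theorem}\label{thm:many}
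Let $\cS$ be transitive, let $K\ge2$, and put $d=\lfloor\log_2K\rfloor$. Then
\[
\frac Q9\le\inf_{\cA}\Reg(\cA)\le2Q,\qquad\text{where }
Q=\min_{J\subseteq[T]}\Bigl(|J|+\sqrt d\,\UB(\cS-J)\Bigr)
\]
and the infimum is over $\cS$-learning algorithms.
\end{theorem}
\begin{proof}
For the upper bound, play arbitrarily on $J$, apply Theorem~\ref{thm:upper} to
$\cS-J$, and use $2\ln K\le4d$.

For the lower bound, let $\mu$ maximize $\sum_t\mu_t$ over the compact set
\[
P=\Bigl\{\mu\in[0,1]^T:\ \sum_{t\in C}\mu_t^2\le d
\text{ for every order }C\Bigr\},
\]
and call the maximum $V$. We first show that $Q\le2V$. Let $J=\{t:\mu_t=1\}$, so
that $|J|\le V$. Let $\nu$ be any dual solution of $\cS-J$, extended by zero on
$J$. For small $\delta>0$, the vector $(1-\delta)\mu+\delta\sqrt d\,\nu$ lies in
$P$, because the order constraints are convex and $\mu_t<1$ wherever $\nu_t>0$.
Maximality gives $\sqrt d\,\val(\nu)\le V$. Thus $\sqrt d\,\UB(\cS-J)\le V$ by
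\eqref{eq:sandwich}, and $Q\le2V$.

The heights for $w_t=\mu_t^2$ lie in $[0,d]$. Partition the rounds into blocks
$B_1,\dots,B_d$, possibly empty, with $h_t\in[j-1,j]$ for $t\in B_j$. By
\eqref{eq:height}, an order $t_1,\dots,t_m$ inside one block satisfies
\[
\sum_{r=1}^m\mu_{t_r}^2\le\mu_{t_1}^2+h_{t_m}-h_{t_1}\le2.
\]
So $\mu/\sqrt2$ restricts to a dual solution on each block. Apply
Lemma~\ref{lem:signs} to the blocks independently, and write $\sigma^{(j)}$ for
the hidden sign of $B_j$.

Label the actions by vectors in $\{-1,1\}^d$, using every label. In round
$t\in B_j$, an action has loss $0$ if the $j$th coordinate of its label is
$\sigma_t$, and loss $1$ otherwise. By (i) and the independence of the blocks,
$\sigma_t$ is uniform and independent of $(\sigma_s)_{s\in S_t}$. So the
learner's expected total loss is $T/2$. By (ii), an action labelled
$(\sigma^{(1)},\dots,\sigma^{(d)})$ has expected total loss at most
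$T/2-V/(\pi\sqrt2)$. Therefore
$\Reg(\cA)\ge V/(\pi\sqrt2)\ge Q/(2\pi\sqrt2)\ge Q/9$.
\end{proof}

\end{document}
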